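\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}

\begin{document}

\title{Peeling determinants: a sharp lower bound on the preserved generalized variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, D\'iaz-Pach\'on, and Rao state that when $k$ orthogonal coordinates of an elliptical vector are peeled to their central inter-quantile ranges, the determinant of the preserved covariance does not depend on the rotation. We show that it does. For every normal scale mixture, their value is the exact minimum, attained only when the peeled coordinates are uncorrelated. For normal data, this is an analogue of \v{S}id\'ak's inequality for determinants. More strongly, we bound the power mean of order $-1/2$ of the eigenvalues of the preserved covariance relative to the original one. Examples show that the order $-1/2$ cannot be lowered, and that among power exponential laws the result holds exactly when the tails are at least as heavy as normal. As a consequence, for normal scale mixtures the pettiest components minimize box volume and generalized variance at the same time.
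\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{search} for the mode of a distribution can ask for a small region, or for a region inside which the data vary little. Liu, D\'iaz-Pach\'on, and Rao \cite{LDR} recently showed that these requests conflict when one chooses which principal components of an elliptical vector to peel. The components of smallest variance, called pettiest, give the smallest box, while the leading ones leave the smallest total variance. They interpret this conflict as an unsupervised No Free Lunch result.

Total variance, however, is only one measure of spread. Wilks's generalized variance \cite{Wilks}, the determinant of the covariance matrix, is the measure that scales like a squared volume. It is also the criterion behind the minimum covariance determinant estimator \cite{Rousseeuw}. It is set aside in \cite{LDR}, because Proposition 2 of that paper asserts that it is the same for all rotations. The calculation there is correct for subsets of the eigenbasis. Its extension to other rotations treats the preserved covariance as diagonal, which fails when the peeled coordinates are correlated. This leaves open how far a rotation can improve on principal components.

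We prove that for normal scale mixtures no improvement is possible, in any dimension and at any peeling level (Theorem \ref{Main}). The source of this result is a Gaussian inequality (Theorem \ref{Normal}). If $Y$ is a nondegenerate centered normal vector in $\R^k$, then
\begin{equation}\label{DetSidak}
\frac{\det\Cov\left(Y\mid |Y_i|\le t_i\text{ for all }i\right)}{\det\Cov(Y)}
\ \ge\ \prod_{i=1}^k\frac{\Var\left(Y_i\mid |Y_i|\le t_i\right)}{\Var(Y_i)}.
\end{equation}
The inequality of \v{S}id\'ak and Khatri \cite{Sidak,Khatri} says that the fraction of probability kept by a centered box is at least the product of the marginal fractions. Inequality \eqref{DetSidak} says the same of generalized variance. In contrast to the probability inequality, it does not extend to the whole elliptical family. Proposition \ref{Limits} gives the examples that mark its limits, and Corollary \ref{Lunch} draws the consequence for mode hunting.

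\section{Theoretical justification}

Let $X=\mu+\Sigma^{1/2}S\in\R^d$ be elliptical, where $S$ is spherical with identity covariance and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. We call $X$ a \emph{normal scale mixture} if $S=\sigma Z$, where $Z$ is standard normal and $\sigma>0$ is independent of $Z$ with $\E\sigma^2=1$. This class contains the normal, symmetric Laplace, and finite-variance Student laws. Up to an atom at the center, it consists of the finite-variance elliptical laws whose characteristic generator is valid in every dimension \cite{Schoenberg}.

A \emph{frame} is a $d\times k$ matrix $U=(u_1,\dots,u_k)$ with orthonormal columns. Peeling $U$ at level $\alpha\in(0,1)$ means conditioning every $u_i'X$ to lie between its own $\alpha/2$ and $1-\alpha/2$ quantiles. Let $q$ be the $1-\alpha/2$ quantile of $S_1$. The retained event is then $\{S\in K\}$, where
\begin{equation}\label{Box}
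K=\{z:|w_i'z|\le q,\ i=1,\dots,k\},\qquad w_i=\frac{\Sigma^{1/2}u_i}{\|\Sigma^{1/2}u_i\|}.
\end{equation}
This event has positive probability for normal scale mixtures, and for every law if $k\alpha<1$. The matrix $R=(w_i'w_j)$ is the correlation matrix of the peeled coordinates. Every positive definite correlation matrix occurs: take $\Sigma=R\oplus I_{d-k}$ and peel the first $k$ axes.

The \emph{preserved covariance} is $\Sigma_U=\Cov(X\mid S\in K)$. It is orthogonally conjugate to the matrix $\tilde\Lambda_{I_k,\alpha}$ of \cite{LDR}. By sphericity, $\Cov(S\mid S\in K)=C_U\oplus a_UI_{d-k}$, where $C_U$ acts on the span of the $w_i$ and $a_U$ is a scalar. Hence
\begin{equation}\label{Split}
\det\Sigma_U=a_U^{d-k}\,\det C_U\,\det\Sigma.
\end{equation}
The eigenvalues $c_1\le\dots\le c_k$ of $C_U$ are those of $(U'\Sigma U)^{-1}U'\Sigma_UU$. They compare the covariance of the peeled coordinates after and before peeling. If $R=I$, as for any $k$ principal components, then $C_U=bI$ and $a_U=a$, where
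\[
b=\E\Big(S_1^2\ \Big|\ \max_{i\le k}|S_i|\le q\Big),\qquad
a=\E\Big(S_d^2\ \Big|\ \max_{i\le k}|S_i|\le q\Big).
\]
The scalars $a_U$ and $a$ play no role when $k=d$. For normal $X$ and $k<d$, both equal $1$.

\subsection{Optimizing the preserved generalized variance}

For a positive definite $k\times k$ matrix $C$, define the power means
\[
M_p(C)=\left(k^{-1}\Tr C^p\right)^{1/p}\quad(p\ne0),\qquad M_0(C)=(\det C)^{1/k}.
\]
They are nondecreasing in $p$, so a lower bound becomes stronger as $p$ decreases.

\begin{theorem}\label{Main}
Let $X$ be a normal scale mixture, $1\le k\le d$, and $0<\alpha<1$. Every frame $U$ satisfies
\[
\det\Sigma_U\ge a^{d-k}b^k\det\Sigma
\qquad\text{and}\qquad
M_p(C_U)\ge b\quad\text{for all }p\ge-\tfrac12 .
\]
Equality holds in any one of these inequalities if and only if $R=I$.
\end{theorem}

For normal vectors we can allow a different level on each coordinate, and we can control the whole spectrum. Put
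\[
\theta(x)=x^{-1/2}-x^{1/2},\qquad 0<x\le1.
\]

\begin{theorem}\label{Normal}
Let $Y\sim\mathcal N(0,\Gamma)$ in $\R^k$, with $\Gamma$ positive definite, and let $t_1,\dots,t_k\in(0,\infty)$. Let $b_i$ be the $i$th factor on the right of \eqref{DetSidak}. Let $c_1\le\dots\le c_k$ be the eigenvalues of $\Gamma^{-1}\Cov(Y\mid |Y_i|\le t_i\text{ for all }i)$. Then $0<c_j<1$, and
\begin{equation}\label{Major}
\sum_{j=1}^k f(\theta(c_j))\le\sum_{i=1}^k f(\theta(b_i))
\end{equation}
for every concave nondecreasing $f:[0,\infty)\to\R$. Moreover,
\[
\prod_i b_i\le\prod_j c_j\le\min_i b_i,
\]
and the last inequality is strict for $k\ge2$.
\end{theorem}

The next result shows how far these theorems reach.

\begin{proposition}\label{Limits}
\leavevmode
\begin{enumerate}
\item Let $X$ be normal, and fix $2\le k\le d$ and $\alpha$. As $\Sigma$ and $U$ vary, the ratio $\det\Sigma_U/\det\Sigma$ takes exactly the values in $[b^k,b)$.
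\item Let $X$ be normal, and fix $\alpha$ and $p<-1/2$. The infimum of $M_p(C_U)$ over $k=d$, $\Sigma$, and $U$ is $0$.
\item Let $S$ have density proportional to $\exp(-\kappa\|z\|^s)$, where $s>0$ and $\kappa$ makes the covariance the identity. Fix $2\le k\le d$ and any $\Sigma$ that is not a multiple of $I$. Principal components minimize $\det\Sigma_U$ for every $\alpha\in(0,1/k)$ if and only if $s\le2$.
\item Fix $k=d=2$ and $\alpha<1/2$. The infimum of $\det\Sigma_U/(b^2\det\Sigma)$ over all elliptical laws and frames is $0$.
\end{enumerate}
\end{proposition}

Thus, for normal data, the best dimension-free lower bound on $M_p(C_U)$ is $b$ when $p\ge-1/2$ and $0$ when $p<-1/2$.

Theorem \ref{Main} does not come from an ordering of the covariance matrices themselves. Suppose that $X$ is normal and $k=d$, so that peeling the eigenbasis leaves the covariance $b\Sigma$. For every frame with $R\ne I$, Lemma \ref{Rank} and Theorem \ref{Main} give
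\begin{equation}\label{Opposite}
\Tr\Sigma_U=\sum_i(u_i'\Sigma u_i)\,w_i'C_Uw_i<\Tr(b\Sigma),
\qquad\text{while}\qquad \det\Sigma_U>\det(b\Sigma).
\end{equation}
The trace and the determinant therefore move in opposite directions. The first inequality also shows that the minimization of total variance in \cite[Theorem 1]{LDR} does not extend from the eigenbasis to all rotations. Our proofs do not rely on that theorem.

Both theorems are proved in Appendix \ref{Proofs}. The main step is to write $C^{-1/2}-C^{1/2}$, where $C$ is the covariance of a standard normal vector restricted to $K$, as a sum of $k$ rank-one matrices. There is one for each slab, and none has larger norm than it would if that slab were peeled alone. Proposition \ref{Limits} is proved in Section \ref{Examples} and Appendix \ref{More}.

\section{Algorithms and earlier bounds}

The Patient Rule Induction Method (PRIM) of Friedman and Fisher \cite{FF} builds a box by removing one thin tail at a time. Dazard and Rao \cite{DR} ran it on sparse principal components. D\'iaz-Pach\'on, Dazard, and Rao \cite{DDR} then introduced fastPRIM, which removes all the tails in one step. Liu et al.\ \cite{Pettiest} showed that the pettiest components are the ones to use when the goal is small volume. The two algorithms of \cite{LDR} apply fastPRIM to the pettiest and to the leading components, with $\alpha=(1-\beta)/k$ for a target probability $\beta$.

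By Theorem \ref{Main}, both algorithms minimize the preserved generalized variance of a normal scale mixture among all frames peeled at that level. Adding a search over rotations gains nothing. For lighter tails, Proposition \ref{Limits} shows that such a search can help.

The closest earlier inequality that we know is due to Assouline, Chor, and Sadovsky \cite{ACS}. They show that the normal probability of a centered box, divided by the product of its marginal probabilities, is nonincreasing in each width. Differentiating along dilations gives the normal case of our bound with $p=1$. Traces of this kind also appear as the total convex influences of De, Nadimpalli, and Servedio \cite{DNS}.

A lower bound on the trace, however, does not control small eigenvalues, and the standard ways to control them lose too much. Daskalakis et al.\ \cite{DGTZ} bound every eigenvalue of a truncated standard normal covariance by a constant times the squared retained probability, which can be exponentially small in $k$. Comparing the entropy of the retained law with that of a normal law, and then using \cite{Sidak,ACS}, gives
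\[
\det C_U\ge\Prob(Z\in K)^2\,e^{\Tr C_U-k}\ge\left[(1-\alpha)^2e^{b-1}\right]^k .
\]
For fixed $\alpha$, this misses $b^k$ by a factor exponential in $k$. Finally, if the indicators of the slabs are replaced by Gaussian weights, \eqref{DetSidak} reduces to Hadamard's inequality; compare \cite[Lemma 5.2]{MNT}. That computation does not cover truncation. To our knowledge, \eqref{DetSidak} and the bounds for $p<1$ are new.

\section{A Free Lunch}

The conflict found in \cite{LDR} disappears when spread is measured by the determinant. Let $\mathrm{Vol}(U)$ be the product of the lengths of the $k$ retained intervals.

\begin{corollary}\label{Lunch}
For a normal scale mixture, the $k$ pettiest components simultaneously minimize, over all frames, $\mathrm{Vol}(U)$, $\det\Sigma_U$, and $M_p(C_U)$ for every $p\ge-1/2$.
\end{corollary}

\begin{proof}
Theorem \ref{Main} covers everything except the volume, whose minimizer is identified in \cite[Proposition 3]{LDR}. For completeness, Hadamard's inequality and eigenvalue interlacing give
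\[
\mathrm{Vol}(U)=(2q)^k\prod_i(u_i'\Sigma u_i)^{1/2}
\ge(2q)^k\det(U'\Sigma U)^{1/2}\ge(2q)^k\prod_{j>d-k}\lambda_j^{1/2},
\]
with equality for the pettiest components.
\end{proof}

One frame is therefore optimal for every objective that is nondecreasing in these quantities. This is consistent with \cite[Proposition 4]{LDR}, which averages over all objective functions.

\section{Examples}\label{Examples}

Write $\varphi$ for the standard normal density, and set
\begin{equation}\label{Tau}
\Psi(t)=\Prob(|Z_1|\le t),\qquad
\tau(t)=\E\left(Z_1^2\mid |Z_1|\le t\right)=1-\frac{2t\varphi(t)}{\Psi(t)}.
\end{equation}
In this section $X$ is normal, so $b=\tau(q)$.

\subsection{Nearly parallel slabs}

\begin{proof}[Proof of Proposition \ref{Limits}, part 1]
By Theorem \ref{Normal} and \eqref{Split}, the ratio lies in $[b^k,b)$. Let $R_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1'$ and $w_i=R_\rho^{1/2}e_i$. By dominated convergence, $\det\Cov(Z\mid Z\in K)$ is continuous in $\rho\in[0,1]$. It equals $b^k$ at $\rho=0$. It equals $b$ at $\rho=1$, where the slabs coincide. Every value in $[b^k,b)$ is therefore taken at some $\rho<1$, where $R_\rho$ is positive definite.
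\end{proof}

For $k=20$ and $\alpha=0.05$, the interval runs from about $0.004$ to about $0.76$. For $\alpha=(1-\beta)/k$ with $\beta$ fixed, \eqref{Tau} gives $1-b\sim2\alpha\log(1/\alpha)$ as $k\to\infty$. The endpoints are then $k^{-2(1-\beta)+o(1)}$ and $1-o(1)$.

\subsection{The role of the exponent $-1/2$}

Taking $f(y)=y$ in \eqref{Major} gives $c_1\ge(1+k\theta(b))^{-2}$. Slabs arranged in pairs show that, for fixed $\alpha$, the order $k^{-2}$ is attained.

\begin{proof}[Proof of Proposition \ref{Limits}, part 2]
Let $k=2n$, and index the coordinates of $\R^k$ by $0,\dots,k-1$. Use the $k$ unit normals $(e_i\pm e_0)/\sqrt2$ for $1\le i\le n$. With $r=\sqrt2\,q$, the retained set is
\[
K=\{z:|z_0|+|z_i|\le r,\ 1\le i\le n\}.
\]
Given $Z\in K$, the density of $Z_0$ is proportional to $\varphi(x)\Psi(r-|x|)^n$ on $(-r,r)$.

Put $\ell=\Psi'(r)/\Psi(r)>0$. Since $\Psi'/\Psi$ is decreasing, this density is $e^{-n\ell|x|}$ times a nonincreasing function of $|x|$. By Lemma \ref{Cheb}, its second moment is at most that of the corresponding Laplace law, which is $2/(n\ell)^2=8/(k\ell)^2$.

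Now perturb the unit normals so that they become linearly independent. By continuity, a small enough perturbation has $c_1\le9/(k\ell)^2$. Its Gram matrix is realized by a frame, as noted after \eqref{Box}. For $p<-1/2$,
\[
M_p(C_U)\le k^{1/|p|}c_1\le 9\ell^{-2}k^{1/|p|-2}\longrightarrow0 .\qedhere
\]
\end{proof}

The light-tailed examples are in Appendix \ref{More}.

\section{Conclusion}

For normal scale mixtures, the generalized variance preserved by principal components is the least that any orthogonal peeling at the same level can preserve. The bound extends to power means down to order $-1/2$ and no further. Within the power exponential family, the normal law is the lightest-tailed one for which it holds at every level.

Two questions remain open. First, we compare frames at the same marginal level $\alpha$, as \cite{LDR} does. We have not proved the stronger statement in which the boxes have the same joint probability. Second, the example for $p<-1/2$ fixes $\alpha$ and lets $k$ grow. Under the restriction $k\alpha\le1$ used in \cite{LDR}, which our theorems do not need, a smaller exponent may be admissible.

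\appendices

\section{Auxiliary results and proofs of the theorems}\label{Proofs}

We first bound the centroid of a facet in terms of the covariance (Lemma \ref{Facet}). This gives the rank-one decomposition of Lemma \ref{Rank}. We then prove Theorem \ref{Normal}, and finally Theorem \ref{Main}. We start with Chebyshev's association inequality, which is also used in \cite{LDR}.

\begin{lemma}\label{Cheb}
Let $\xi$ be a real random variable, $f$ nondecreasing, and $g$ nonincreasing. Then $\E[f(\xi)g(\xi)]\le\E f(\xi)\,\E g(\xi)$ whenever these expectations are finite. The inequality is strict if $f$ is strictly increasing and $g(\xi)$ is not almost surely constant. It is reversed if $g$ is nondecreasing.
\end{lemma}

\begin{proof}
Expand $\E[(f(\xi)-f(\tilde\xi))(g(\xi)-g(\tilde\xi))]$ for an independent copy $\tilde\xi$.
\end{proof}

We also use Pr\'ekopa's theorem \cite{Prekopa} in the following form. If $L\subset\R^m\times\R^n$ is closed and convex and $N$ is standard normal in $\R^n$, then $x\mapsto\Prob((x,N)\in L)$ is log-concave.

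Let $Z$ be standard normal in $\R^k$, with law $\gamma$ and density $\varphi_k$. Let $K=-K$ be compact and convex with nonempty interior, and put $C=\E(ZZ'\mid Z\in K)$, which is positive definite. For a unit vector $w$, let $Z_\perp$ be standard normal in $w^\perp$, and define
\[
Z_x=xw+Z_\perp,\qquad g(x)=\Prob(Z_x\in K).
\]
The function $g$ is even and log-concave, so it is nonincreasing in $|x|$. It vanishes for large $|x|$. Given $Z\in K$, the variable $w'Z$ has density $g\varphi/\gamma(K)$. Lemma \ref{Cheb} therefore gives $w'Cw<1$, so all eigenvalues of $C$ lie in $(0,1)$. This reduction of variance is classical \cite{KP}.

\begin{lemma}\label{Facet}
Suppose that $K\subset\{z:|w'z|\le q\}$ and $g(q)>0$. Put
\[
\eta=\frac{g(q)\Psi(q)}{\gamma(K)},\qquad m=\E(Z_q\mid Z_q\in K).
\]
Then $0<\eta\le1$ and
\[
m'C^{-1}m\le\frac{q^2}{\eta\,\tau(q)}.
\]
\end{lemma}

\begin{proof}
We have $\gamma(K)=\int_{-q}^qg\varphi\ge g(q)\Psi(q)$, so $\eta\le1$. Put $y=C^{-1}m$. Since $w'm=q$, we have $m\ne0$ and $y'm>0$.

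By Pr\'ekopa's theorem,
\[
G(x,t)=\Prob(Z_x\in K,\ y'Z_x\ge t)
\]
is log-concave in $(x,t)$. As a function of $t$, it is left-continuous and decreases from $g(x)$ to $0$. For $|x|\le q$ and $0<u<g(x)$, define
\[
T(x,u)=\max\{t:G(x,t)\ge u\}.
\]
This function is bounded because $K$ is bounded. It is the decreasing rearrangement of $y'Z_x$ on the event $\{Z_x\in K\}$, so
\begin{equation}\label{Rearr}
\int_0^{g(x)}T(x,u)^j\,du=\E\left[(y'Z_x)^j;\ Z_x\in K\right],\qquad j=1,2.
\end{equation}

Fix $u<g(q)$. Then $T(\cdot,u)$ is defined on all of $[-q,q]$. Its hypograph is the convex set $\{G\ge u\}$, so it is concave. Hence
\[
J(x)=\int_0^{g(q)}T(x,u)\,du
\]
is concave on $[-q,q]$. By \eqref{Rearr} and the symmetry of $K$, we have $J(\pm q)=\pm g(q)\,y'm$. Comparison with the chord gives
\[
J(x)\ge g(q)\,\frac xq\,y'm\ge0\qquad(0\le x\le q).
\]
For these $x$, \eqref{Rearr} and the Cauchy--Schwarz inequality give
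\[
\E\left[(y'Z_x)^2;\ Z_x\in K\right]\ge\int_0^{g(q)}T(x,u)^2\,du
\ge\frac{J(x)^2}{g(q)}\ge g(q)\,\frac{x^2}{q^2}\,(y'm)^2 .
\]
The two outer expressions are even in $x$. Integrating them against $\varphi(x)/\gamma(K)$ over $[-q,q]$ yields
\[
y'Cy\ge\eta\,\tau(q)\,(y'm)^2/q^2 .
\]
Since $y'Cy=y'm=m'C^{-1}m$, the claim follows.
\end{proof}

Now let $w_1,\dots,w_k$ be linearly independent unit vectors in $\R^k$, let $q_i>0$, and take
\[
K=\{z:|w_i'z|\le q_i,\ i=1,\dots,k\}.
\]
Write $g_i,\eta_i,m_i$ for the quantities above with $(w,q)=(w_i,q_i)$, and put $b_i=\tau(q_i)$. Each facet of $K$ has positive area, so $g_i(q_i)>0$.

\begin{lemma}\label{Rank}
There are vectors $h_1,\dots,h_k$ such that
\begin{equation}\label{Decomp}
C^{-1/2}-C^{1/2}=\sum_{i=1}^kh_iw_i',\qquad \|h_i\|\le\sqrt{\eta_i}\,\theta(b_i).
\end{equation}
Moreover,
\begin{equation}\label{Trace}
\Tr C=k-\sum_{i=1}^k\eta_i(1-b_i).
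\end{equation}
Finally, $\eta_i\le1$ and $w_i'Cw_i\le b_i$. Both inequalities are strict if $w_i'w_j\ne0$ for some $j\ne i$.
\end{lemma}

\begin{proof}
We express the second moments as integrals over the facets, in the tradition of Tallis \cite{Tallis}. Apply the divergence theorem on $K$ to
\[
\partial_l\left(z_j\varphi_k(z)\right)=(\delta_{jl}-z_jz_l)\varphi_k(z).
\]
The facet with outer normal $\pm w_i$ has Gaussian area $\varphi(q_i)g_i(q_i)$ and Gaussian centroid $\pm m_i$. Therefore
\begin{equation}\label{Div}
I-C=\sum_i\frac{2\varphi(q_i)g_i(q_i)}{\gamma(K)}\,m_iw_i'
=\sum_i\frac{\eta_i(1-b_i)}{q_i}\,m_iw_i',
\end{equation}
where the second equality uses \eqref{Tau}. Taking traces gives \eqref{Trace}, because $w_i'm_i=q_i$.

Multiply \eqref{Div} on the left by $C^{-1/2}$, and set $h_i=\eta_i(1-b_i)q_i^{-1}C^{-1/2}m_i$. By Lemma \ref{Facet},
\[
\|h_i\|\le\frac{\eta_i(1-b_i)}{\sqrt{\eta_ib_i}}=\sqrt{\eta_i}\,\theta(b_i),
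\]
which proves \eqref{Decomp}.

We already know that $\eta_i\le1$. Lemma \ref{Cheb}, applied to $|Z_1|$ conditioned on $|Z_1|\le q_i$, gives $w_i'Cw_i\le b_i$. Both inequalities are strict unless $g_i$ is constant on $(-q_i,q_i)$.

On that interval, $g_i(x)=\Prob(N+x\rho\in B)$. Here $N=(w_j'Z_\perp)_{j\ne i}$ is a nondegenerate normal vector, $\rho=(w_j'w_i)_{j\ne i}$, and $B=\prod_{j\ne i}[-q_j,q_j]$. The right side is positive and real-analytic on all of $\R$. If $\rho\ne0$, it tends to $0$ at infinity, so it is not constant on any interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Normal}]
Write $Y=\Gamma^{1/2}Z$. Let the $w_i$ be the normalized rows of $\Gamma^{1/2}$, and put $q_i=t_i/\sqrt{\Gamma_{ii}}$. Then $b_i=\tau(q_i)$, and the $c_j$ are the eigenvalues of $C$, which lie in $(0,1)$.

Given \eqref{Decomp}, inequality \eqref{Major} is a case of Rotfel'd's inequality \cite{Rotfeld}. We include a direct argument. Put $x_j=\theta(c_j)$, so that $x_1\ge\dots\ge x_k$. Put $y_i=\theta(b_i)$, and number the slabs so that $y_1\ge\dots\ge y_k>0$.

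For $0\le n<k$, let $\Pi$ be the orthogonal projection onto $\{w_1,\dots,w_n\}^\perp$, which has rank $k-n$. The trace of a symmetric matrix compressed to this subspace is at least the sum of its $k-n$ smallest eigenvalues. Thus
\begin{equation}\label{Tails}
\sum_{j>n}x_j\le\Tr\left[(C^{-1/2}-C^{1/2})\Pi\right]=\sum_{i>n}w_i'\Pi h_i\le\sum_{i>n}y_i .
\end{equation}
Let $D_j$ be the right derivative of $f$ at $y_j$, and put $D_0=0$. Then $D_0\le D_1\le\dots\le D_k$. Concavity, summation by parts, and \eqref{Tails} give
\[
\sum_j\left[f(y_j)-f(x_j)\right]\ge\sum_jD_j(y_j-x_j)
=\sum_{n=0}^{k-1}(D_{n+1}-D_n)\sum_{j>n}(y_j-x_j)\ge0 .
\]
This is \eqref{Major}.

The function $f(y)=2\sinh^{-1}(y/2)$ is concave and increasing on $[0,\infty)$, and it satisfies $f(\theta(x))=-\log x$. Hence $\prod_jc_j\ge\prod_ib_i$. For the upper bound, $\prod_jc_j\le c_1\le w_i'Cw_i\le b_i$ for every $i$. The first of these inequalities is strict when $k\ge2$.
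\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Identify the span of the $w_i$ with $\R^k$. For $t>0$, let
\[
K_t=\{z\in\R^k:|w_i'z|\le t\text{ for all }i\},\qquad C(t)=\E(ZZ'\mid Z\in K_t).
\]

{\bf Normal law:} Fix $t$. Put $\delta=1-\tau(t)$, and let $\bar\eta$ be the average of the $\eta_i$. By \eqref{Decomp}, \eqref{Trace}, and the concavity of the square root,
\[
\frac1k\Tr\left[C(t)^{-1/2}-C(t)^{1/2}\right]\le\frac{\sqrt{\bar\eta}\,\delta}{\sqrt{1-\delta}},
\qquad
\frac1k\Tr C(t)^{1/2}\le\sqrt{1-\bar\eta\delta}.
\]
Adding these and applying the Cauchy--Schwarz inequality to two unit vectors of $\R^2$, we get
\[
\frac1k\Tr C(t)^{-1/2}\le
\frac{\sqrt{\bar\eta\delta}\,\sqrt\delta+\sqrt{1-\bar\eta\delta}\,\sqrt{1-\delta}}{\sqrt{1-\delta}}
\le\frac1{\sqrt{1-\delta}}.
\]
The last step is strict unless $\bar\eta=1$. By Lemma \ref{Rank}, it follows that
\begin{equation}\label{Half}
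M_{-1/2}(C(t))\ge\tau(t),\quad\text{with strict inequality if }R\ne I.
\end{equation}

{\bf The law of the scale after peeling:} Let $H(t)=\gamma(K_t)/\Psi(t)^k$. Differentiating $\gamma(K_t)=t^k\int_{K_1}\varphi_k(tz)\,dz$, and using \eqref{Tau} and \eqref{Trace}, we find
\[
t\,\frac{d}{dt}\log H(t)=k-\Tr C(t)-k\left(1-\tau(t)\right)\le0 .
\]
This recovers the monotonicity of \cite{ACS} along dilations. In particular, $H(q/\sigma)$ is nondecreasing in $\sigma$.

Let $\E_0$ denote expectation under the law of $\sigma$ reweighted by $\Psi(q/\sigma)^k$ and normalized. Define $\E_U$ in the same way with the weight $\gamma(K_{q/\sigma})$. These are the laws of $\sigma$ after peeling principal components and after peeling $U$. Conditioning on $\sigma$ gives
\[
b=\E_0\left[\sigma^2\tau(q/\sigma)\right],\qquad C_U=\E_U\left[\sigma^2C(q/\sigma)\right],
\]
and, when $k<d$, $a=\E_0\sigma^2$ and $a_U=\E_U\sigma^2$.

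The density of the second law with respect to the first is proportional to $H(q/\sigma)$. By Lemma \ref{Cheb}, $\E_UF(\sigma)\ge\E_0F(\sigma)$ for nondecreasing $F$. We apply this to $F(\sigma)=\sigma^2$ and to $F(\sigma)=\sigma^2\tau(q/\sigma)$. The latter is the second moment of the density proportional to $e^{-x^2/(2\sigma^2)}$ on $[-q,q]$, so it is nondecreasing, again by Lemma \ref{Cheb}. All the expectations are finite because $\E\sigma^2=1$. Hence
\begin{equation}\label{Scale}
a_U\ge a,\qquad \E_U\left[\sigma^2\tau(q/\sigma)\right]\ge b .
\end{equation}

{\bf Averaging over the scale:} An integrable random positive definite matrix $A$ satisfies
\begin{equation}\label{Jensen}
M_{-1/2}(\E A)\ge\E M_{-1/2}(A).
\end{equation}
To see this, work in an eigenbasis of $\E A$, and let $\Delta$ be the diagonal part of $A$. The scalar power mean of order $-1/2$ is concave, so
\[
M_{-1/2}(\E A)=M_{-1/2}(\E\Delta)\ge\E M_{-1/2}(\Delta).
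\]
The convexity of $x^{-1/2}$ gives $(A_{jj})^{-1/2}\le(A^{-1/2})_{jj}$, so $M_{-1/2}(\Delta)\ge M_{-1/2}(A)$. This proves \eqref{Jensen}.

For $p\ge-1/2$, combining \eqref{Jensen}, \eqref{Half}, and \eqref{Scale} gives
\[
M_p(C_U)\ge M_{-1/2}(C_U)\ge\E_U\left[\sigma^2M_{-1/2}(C(q/\sigma))\right]
\ge\E_U\left[\sigma^2\tau(q/\sigma)\right]\ge b .
\]
The third inequality is strict if $R\ne I$. The determinant bound and its strictness follow from the case $p=0$, together with \eqref{Split} and \eqref{Scale}. If $R=I$, then $C_U=bI$ and $a_U=a$, so equality holds throughout.
\end{proof}

\section{Continuation of the examples}\label{More}

When tails are light, the peeled tails hardly overlap. Correlation then leaves the trace of $\Cov(S\mid S\in K)$ almost unchanged but spreads its eigenvalues, which lowers the determinant.

\begin{proof}[Proof of Proposition \ref{Limits}, part 3]
If $s\le2$, then $x\mapsto\exp(-\kappa x^{s/2})$ is the Laplace transform of a positive stable law, degenerate when $s=2$. So $S$ is a normal scale mixture, and Theorem \ref{Main} applies.

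Let $s>2$. Choose $k$ orthonormal eigenvectors of $\Sigma$ that include one for $\lambda_1$ and one for $\lambda_d<\lambda_1$. Rotate these two by a small nonzero angle in their plane. The resulting frame has exactly one nonzero correlation, of absolute value $\rho>0$. Since $s>2$, we can fix the angle so small that
\[
L=\sqrt{2/(1+\rho)}\qquad\text{satisfies}\qquad L^s>2 .
\]
Now let $\alpha\to0$, so that $q\to\infty$. Define
\[
u=\E\left[S_2^2;\ |S_1|>q\right],\qquad
v=\E\left[S_1^2-S_2^2;\ |S_1|>q\right],\qquad
\varepsilon=\E\left[1+\|S\|^2;\ \|S\|>Lq\right].
\]
All three tend to $0$.

We first show that $\varepsilon=o(v^2)$. Condition on $r=(S_1^2+S_2^2)^{1/2}>q$, and put $\psi=\arccos(q/r)$. The event $|S_1|>q$ has conditional probability $2\psi/\pi$. The conditional contribution to $v$ is
\[
\frac{r^2\sin2\psi}{\pi}=\frac{2q^2\tan\psi}{\pi}\ge q^2\,\frac{2\psi}{\pi}.
\]
Hence $v\ge q^2\alpha$. Integrating the density over the unit ball centered at $(q+1)e_1$ gives $\alpha\ge c\exp(-\kappa(q+2)^s)$ for a constant $c>0$. Polar coordinates give $\log\varepsilon=-(1+o(1))\kappa L^sq^s$. Since $L^s>2$, we conclude that $\varepsilon=o(\alpha^2)$, and so $\varepsilon=o(v^2)$.

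Let $A_i=\{|w_i'S|>q\}$. By sphericity, $\E[SS';A_i]=uI+v\,w_iw_i'$. On $A_i\cap A_j$ with $i\ne j$, one choice of sign gives
\[
2q<|(w_i\pm w_j)'S|\le\sqrt{2+2\rho}\,\|S\|,
\]
so $\|S\|>Lq$. Consequently,
\[
\Big|\mathbf 1_{\{S\in K\}}-1+\sum_i\mathbf 1_{A_i}\Big|\le k\,\mathbf 1_{\{\|S\|>Lq\}} .
\]
It follows that
\[
\Prob(S\in K)=1-k\alpha+O(\varepsilon),\qquad
\E[SS';S\in K]=(1-ku)I-v\sum_iw_iw_i'+O(\varepsilon).
\]
The nonzero eigenvalues of $\sum_iw_iw_i'$ are those of $R$. With $\tilde v=v/(1-ku)$, we obtain
\[
\log\frac{\det\Sigma_U}{\det\Sigma}
=d\log\frac{1-ku}{1-k\alpha}-k\tilde v-\frac{\tilde v^2}{2}\Tr R^2+O(v^3+\varepsilon).
\]
The same expansion holds for principal components, with $\Tr R^2=k$. Our frame has $\Tr R^2=k+2\rho^2$. Its log-determinant is therefore smaller by $(1+o(1))\rho^2v^2$, which is positive for all sufficiently small $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Limits}, part 4]
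Fix $\omega\in(2\alpha,1)$. With probability $\omega$, let $S$ be uniform on the circle of radius $\sqrt{2/\omega}$, and otherwise let $S=0$. Measure angles modulo $\pi$. Peeling along $w_i$ removes an arc of length $\pi\alpha/\omega<\pi/2$ centered at $w_i$.

If $w_1\perp w_2$, the two arcs are disjoint and $C_U=bI$. If the angle between $w_1$ and $w_2$ is $\pi\alpha/\omega$, the arcs are adjacent. The same mass is retained, both on the circle and at the origin, so $\Tr C_U=2b$ again.

In the second case, the retained part of the circle is a single arc of length $\ell=\pi(1-2\alpha/\omega)$. The mean of $\cos2\psi$ over $\psi\in[-\ell/2,\ell/2]$ is $(\sin\ell)/\ell$, so $C_U$ has eigenvalues $b\,(1\pm(\sin\ell)/\ell)$. Therefore
\[
\frac{\det\Sigma_U}{b^2\det\Sigma}=1-\Big(\frac{\sin\ell}{\ell}\Big)^2\longrightarrow0
\qquad\text{as }\omega\downarrow2\alpha .\qedhere
\]
\end{proof}

\end{document}
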